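\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\begin{center}
{\Large Concentration of Lipschitz functions of independent $p$-sub-exponential coordinates and the walk dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The $p$-norm of a vector with i.i.d.\ $p$-sub-exponential coordinates concentrates independently of the dimension when $p\ge 2$. We ask what replaces the threshold $2$ when all $\ell_p$-Lipschitz functions are considered. Our coordinates lie in a complete geodesic space with a doubling measure and have density comparable to $\exp(-d(o,x)^r)$. If the space satisfies a Poincar\'e inequality and a capacity bound with walk dimension $\beta$, and $1\le p\le r$, then dimension-free concentration holds if and only if $p\ge\beta$. On the Sierpi\'nski gasket the threshold is $\log_2 5$, and real coordinates realize every threshold in $[2,\infty)$. Under $L^q$ versions of these hypotheses, and for $r$ large enough, we find the exact power of the dimension and the exact tail exponent below the threshold. For the Sierpi\'nski carpet this covers every $p>1$.
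\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 28A80, 49Q22.}

{\it Key words: Concentration inequalities, Orlicz norms, Transport inequalities, Walk dimension, Singular distributions.}

\section{Introduction and results}

A Lipschitz function of many independent Gaussian variables fluctuates by an amount that does not depend on their number; see \cite{Led}. For other laws and other norms this may hold for some functions and fail for others. Recall that a random variable $Y$ is {\it $p$-sub-exponential} if
$$
\|Y\|_{\psi_p}=\inf\{K>0:\ \E\exp(|Y/K|^p)\le 2\}<\infty .
$$
Zajkowski \cite{Zaj} proved two estimates for the $p$-norm of a vector with $n$ independent coordinates of this kind. Its fluctuations, measured in $\psi_p$, are $O(n^{1/(2p)})$ for $p\ge1$. They are $O(1)$ if $p\ge2$ and the $p$-th moments of the coordinates agree.

He also considered functions that are Lipschitz for the $p$-norm. (The inequality displayed for them in \cite[Sec.~1]{Zaj} cannot hold as written, since adding a constant to the function changes only one side.) The first estimate extends to all such functions, centered at their means, by \cite{BV} and tensorization. The second extends when the coordinates have density proportional to $e^{-|x|^p}$, $p\ge 2$ \cite{Tal,BL}. For two-valued coordinates it fails for every finite $p$.

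Our aim is to answer the following question for a class of laws between these extremes. {\it What takes the place of the threshold $2$ when all Lipschitz functions are considered, and what is the right power of $n$ below it?} Euclidean Brownian motion needs time $R^2$ to travel a distance $R$. On many singular spaces the natural diffusion needs time $R^\beta$, and $\beta$ is called the {\it walk dimension}. We show that the threshold is $\beta$.

Throughout, $(M,d)$ is a complete geodesic metric space with more than one point, and $m$ is a doubling Borel measure on it: $0<m(2B)\le Cm(B)<\infty$ for all open balls $B$. Here $\lambda B$ is the concentric ball with $\lambda$ times the radius. We write $\av{u}{B}$ for the $m$-average of $u$ over $B$.

Let $q\ge2$ and $\beta>0$. A {\it $q$-energy of order $\beta$} is a linear space $\F$ of bounded Borel functions, together with finite Borel measures $\Gamma(u)$, $u\in\F$, such that for some constants $A\ge2$ and $C$ the following hold.
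\begin{itemize}
\item[(E1)] For each Borel set $E$, the map $u\mapsto\Gamma(u)(E)^{1/q}$ is a seminorm. If $u$ is constant on an open ball $B$, then $\Gamma(u)(B)=0$. Moreover $u\wedge1\in\F$ and $\Gamma(u\wedge1)\le\Gamma(u)$.
\item[(E2)] (Poincar\'e inequality.) For each ball $B$ of radius $R$ and each $u\in\F$,
$$
\int_B|u-\av{u}{B}|^q\,dm\le CR^\beta\,\Gamma(u)(AB).
$$
\item[(E3)] (Capacity bound.) For each ball $B$ of radius $R\le1$ there is $\phi\in\F$ with $1_B\le\phi\le1_{AB}$ and $\Gamma(\phi)(M)\le Cm(B)R^{-\beta}$.
\end{itemize}
These conditions survive a bi-Lipschitz change of metric. In Euclidean space $\Gamma(u)=|\nabla u|^q\,dx$ has order $q$.

\begin{exa}
Suppose that a strongly local regular Dirichlet form on $L^2(m)$ has two-sided sub-Gaussian heat kernel estimates with walk dimension $\beta$. Then its energy measures form a $2$-energy of order $\beta$. Indeed, (E1) is standard, and \cite[Th.~2.8]{KM} gives (E2) and the cutoff Sobolev inequality. The latter, applied to a function equal to $1$ on $2B$, gives (E3). This covers the Sierpi\'nski gasket, where $\beta=\log_25$ \cite{BP}, and the Sierpi\'nski carpets \cite{BB}, bounded or unbounded, with their geodesic metrics.
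\end{exa}

There are also examples on the real line.

\begin{exa}\label{line}
Fix $0<a<1/2$. Let the digits $\xi_k$ be independent and equal to $0,1,2$ with probabilities $a,1-2a,a$. Let $m_a$ be the $1$-periodic extension to $\mathbb{R}$ of the law of $\sum_{k\ge1}\xi_k3^{-k}$, so that $m_{1/3}$ is Lebesgue measure. We check in Section \ref{sec2} that, for every $q\ge2$, the space $(\mathbb{R},m_a)$ has a $q$-energy of order
\begin{equation}\label{betaline}
\beta=\frac1\theta\log_3\big(2a^{-\theta}+(1-2a)^{-\theta}\big),\qquad\theta=\frac1{q-1}.
\end{equation}
\end{exa}

Fix $o\in M$ and $r\ge1$, and write $|x|=d(o,x)$. From now on $X=(X_1,\dots,X_n)$ has independent coordinates with a common law $\mu$ such that
\begin{equation}\label{law}
C^{-1}e^{-|x|^r}\le\frac{d\mu}{dm}(x)\le Ce^{-|x|^r}.
\end{equation}
The variables $|X_i|$ are then $p$-sub-exponential for all $p\le r$. If $M$ is bounded, the normalized measure $m$ satisfies (\ref{law}) for every $r$. For $p\ge1$ we give $M^n$ the metric $d_p(x,y)=(\sum_id(x_i,y_i)^p)^{1/p}$ and put
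$$
\alpha_{n,p}(t)=\sup_f\PP\big(|f(X)-\E f(X)|\ge t\big),
$$
where $f$ runs over all $1$-Lipschitz functions on $(M^n,d_p)$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the space, its energy, $\mu$ and the exponents, but not on $n$, $t$ or $f$.

Our main theorem identifies the threshold.

\begin{thm}\label{thr}
Let $M$ have a $2$-energy of order $\beta$, let $\mu$ satisfy (\ref{law}), and let $1\le p\le r$.

{\rm(a)} If $p\ge\beta$, then for all $n$ and all $1$-Lipschitz functions $f$ on $(M^n,d_p)$,
$$
\|f(X)-\E f(X)\|_{\psi_p}\le C.
$$

{\rm(b)} If $p<\beta$, then $\alpha_{n,p}\big(c\,n^{(1/p-1/\beta)/2}\big)\ge c$ for all $n$.
\end{thm}

Below the threshold the exact answer is governed by an energy with $q>2$.

\begin{thm}\label{rate}
Let $p\ge1$, $q\ge2$, and let $M$ have a $q$-energy of order $\beta=p(q-1)$. Put
\begin{equation}\label{expo}
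\frac1s=\frac12\Big(\frac1p+\frac1\beta\Big),\qquad
\gamma=\frac1p-\frac1s=\frac12\Big(\frac1p-\frac1\beta\Big).
\end{equation}
If $\mu$ satisfies (\ref{law}) with $r\ge s$, then for all $n$
\begin{equation}\label{two}
c\exp\big(-C(t/n^\gamma)^s\big)\le\alpha_{n,p}(t)\le2\exp\big(-c(t/n^\gamma)^s\big).
\end{equation}
The upper bound holds for all $t>0$, and the lower bound for $0<t\le cn^{1/p}$. In particular, $cn^\gamma\le\sup_f\|f(X)-\E f(X)\|_{\psi_s}\le Cn^\gamma$.
\end{thm}

\begin{rem}
For Lebesgue measure and $r=p$, Theorem \ref{thr}(a) recovers, up to constants, the results of Talagrand \cite{Tal} and Bobkov and Ledoux \cite{BL}. When $2\le p<\beta$ and $p\le r$, the norm $(\sum_i|X_i|^p)^{1/p}$ still has bounded fluctuations by \cite[Th.~1.4]{Zaj}, while other Lipschitz functions fluctuate by a power of $n$.
\end{rem}

Gozlan \cite[Th.~4.1]{Goz} showed that, for $p\ge2$, dimension-free $p$-sub-exponential concentration is equivalent to a transport inequality with cost $d^p$. Gozlan, Roberto and Samson \cite{GRS} showed that any nontrivial dimension-free concentration for $d_2$ is equivalent to the Poincar\'e inequality for the local Lipschitz slope. Recently Shioya \cite{Shi} studied $\ell_p$ powers of measures with a power-type interior zero. As far as we know, the connection with the walk dimension has not been observed.

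The usual passage from a Dirichlet form to concentration uses functions with $\Gamma(u)\le m$. Under sub-Gaussian estimates with $\beta>2$ all such continuous functions are constant \cite[Th.~2.13]{KM}. We replace gradient bounds by a two-point inequality, which we compare with the energy in both directions in Section \ref{sec2}. The theorems are proved and applied in Section \ref{sec3}.

\section{Spaces with a $q$-energy}\label{sec2}

We begin by verifying Example \ref{line}.

\begin{exa}
Put $(a_0,a_1,a_2)=(a,1-2a,a)$. Since $a_0=a_2$, adjacent triadic intervals of the same length have comparable $m_a$-measures. Hence $m_a$ is doubling. Let $\omega$ be the measure built in the same way from the weights $b_j=a_j^{-\theta}/\sum_ia_i^{-\theta}$. It is doubling too, and $a_jb_j^{q-1}=3^{-\beta}$ by (\ref{betaline}). So $m_a(I)\omega(I)^{q-1}$ is comparable to $|I|^\beta$ for intervals of length $|I|\le4$, and to $|I|^q$ for longer ones. Also $\beta\ge q$, because $\sum_ia_i^{-\theta}\ge3^{1+\theta}$ by convexity.

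Let $J(x)=\int_0^xd\omega$. Let $\F$ consist of the functions $u=U\circ J$ with $U$ Lipschitz and compactly supported, and put $\Gamma(u)=|U'\circ J|^q\,\omega$. Condition (E1) is clear. By H\"older's inequality, $|u(x)-u(y)|^q\le\omega(I)^{q-1}\Gamma(u)(I)$ for $x,y\in I$, which gives (E2). A piecewise linear $U$ gives (E3).
\end{exa}

In the rest of this section $M$ has a $q$-energy of order $\beta$, and $p\ge1$. We enlarge $A$ so that it is a power of $2$. We call $(h,g)$ a {\it $p$-pair} if $h$ and $g\ge0$ are bounded Borel functions and
$$
|h(x)-h(y)|\le d(x,y)^p+g(x)+g(y)\qquad(x,y\in M).
$$
This is an additive relative of Haj\l asz's pointwise gradient inequality. The covering and telescoping techniques below are standard in that theory; see \cite{HK}.

Let $q'=q/(q-1)$ and
$$
\Psi(t)=\begin{cases}|t|^q/q&\text{if }|t|\le1,\\ |t|-1/q'&\text{if }|t|>1.\end{cases}
$$
For $q=2$ this is the function $\varphi_1$ of \cite{Zaj}. It is convex, $\Psi(t)\le\min\{|t|,|t|^q\}$, and $\Psi(\lambda t)\le\lambda^q\Psi(t)$ for $\lambda\ge1$. In particular $\Psi(t+t')\le C\Psi(t)+C\Psi(t')$. Its convex conjugate equals $|y|^{q'}/q'$ for $|y|\le1$.

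\begin{lem}\label{local}
Let $\beta\le p(q-1)$ and $R_0\ge1$. For every $p$-pair $(h,g)$ and every ball $B=B(z,R)$ with $R\le R_0$,
$$
\frac1{m(B)^2}\int_B\int_B\Psi\big(h(x)-h(y)\big)\,dm(x)\,dm(y)\le C\av{g}{2AB},
$$
where $C$ may depend on $R_0$.
\end{lem}

\begin{proof}
By adding to $g$ a constant that tends to zero, we may assume $\inf g>0$. It suffices to find a number $b$ with
\begin{equation}\label{goal}
\int_B\Psi(h-b)\,dm\le C\int_{2AB}g\,dm .
\end{equation}
We will smooth $h$ at the variable scale
$$
\rho(x)=\inf_y\big\{g(y)^{1/p}+d(x,y)\big\}.
$$
This function is $1$-Lipschitz and bounded away from zero, and $\rho^p\le g$. For each $x$ choose $x^*$ with $g(x^*)^{1/p}+d(x,x^*)\le2\rho(x)$. If $d(x,y)\le\rho(x)/2$, then $\rho(x)\le2\rho(y)$, and hence
\begin{equation}\label{near}
|h(y)-h(x^*)|\le C\rho(x)^p+g(y)\le Cg(y).
\end{equation}
If $\rho(z)\ge2R$, this proves (\ref{goal}) with $b=h(z^*)$.

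Suppose now that $\rho(z)<2R$, so that $\rho\le2AR$ on $AB$. Put $\kappa=1/(8AR_0)$. Choose a maximal family of balls $B_i=B(x_i,R_i)$, with $x_i\in AB$ and $R_i=\kappa\rho(x_i)\le1$, such that the balls $\frac14B_i$ are disjoint. By doubling the family is finite, say $1\le i\le N$. For $x\in AB$, maximality gives an $i$ with
$$
4d(x,x_i)<\kappa\rho(x)+R_i\le2R_i+\kappa d(x,x_i),
$$
so the balls $B_i$ cover $AB$.

The radius of $AB_i$ is at most $\rho(x_i)/8$. Therefore $AB_i\subset2AB$, and $\rho$ is comparable to $R_i$ on $AB_i$. Write $i\sim j$ if $AB_i$ meets $AB_j$. In that case $R_i$ and $R_j$ are comparable, so by doubling each $j$ has at most $C$ neighbours. The numbers $h_i=h(x_i^*)$ satisfy $|h_i-h_j|\le CR_j^p$ for $i\sim j$, by the definition of a $p$-pair.

Let $\phi_i$ be given by (E3) for $B_i$, and put
$$
S_k=1\wedge\sum_{i\le k}\phi_i,\qquad\chi_k=S_k-S_{k-1},\qquad u=\sum_{k=1}^Nh_k\chi_k\in\F .
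$$
Then $0\le\chi_k\le\phi_k$, and $\sum_k\chi_k=S_N=1$ on every $B_j$. Thus (\ref{near}) gives $|h-u|\le Cg$ on $B$.

By (E1), $\Gamma(\chi_k)(B_j)$ vanishes unless $k\sim j$, and
$$
\Gamma(\chi_k)(B_j)^{1/q}\le2\sum_{i\sim j}\Gamma(\phi_i)(M)^{1/q}\le C\big(m(B_j)R_j^{-\beta}\big)^{1/q}.
$$
Writing $u=h_jS_N+\sum_k(h_k-h_j)\chi_k$ and using $pq-\beta\ge p$, we get
$$
\Gamma(u)(B_j)\le CR_j^{pq-\beta}m(B_j)\le CR_j^p\,m(B_j)\le C\int_{\frac14B_j}g\,dm .
$$
Summing over $j$ gives $\Gamma(u)(AB)\le C\int_{2AB}g\,dm$. Finally, take $b=\av{u}{B}$. Since $\Psi(h-b)\le C|h-u|+C|u-b|^q$, condition (E2) yields (\ref{goal}).
\end{proof}

When $\beta=p(q-1)$ we can also pass from the energy to a pair.

\begin{lem}\label{reverse}
Let $\beta=p(q-1)$. For every $v\in\F$ with bounded support there is a $p$-pair $(v,g)$ with $\int g\,dm\le C\,\Gamma(v)(M)$, where $C$ does not depend on $v$.
\end{lem}

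\begin{proof}
In this proof the radii $R,R',R_i$ belong to $2^{\mathbb{Z}}$. Call a ball $B$ of radius $R$ {\it heavy} if $\Gamma(v)(B)>R^pm(B)$. A heavy ball meets the support of $v$. By doubling, large balls meeting this support have measure bounded below, so the radii of heavy balls are bounded above.

Let $R(x)$ be the largest radius of a heavy ball centered at $x$, or $0$ if there is none. If $R\ge R(x)$, then $B(x,AR)$ is not heavy. By (E2) and the identity $\beta+p=pq$,
\begin{equation}\label{osc}
\big\langle|v-\av{v}{B(x,R)}|\big\rangle_{B(x,R)}\le CR^p\qquad(R\ge R(x)).
\end{equation}
Summing over consecutive radii, we obtain
\begin{equation}\label{tele}
|\av{v}{B(x,R')}-\av{v}{B(x,R)}|\le CR^p\qquad(R(x)\le R'\le R).
\end{equation}

Going through the radii in decreasing order, select a maximal disjoint family $B_i=B(x_i,R_i)$ among the balls $B(x,R(x))$ with $R(x)>0$. Each of these balls then meets some $B_i$ with $R_i\ge R(x)$. Put
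$$
g=\sum_i1_{2B_i}\big(R_i^p+|v-\av{v}{4B_i}|\big).
$$
By (\ref{osc}), and because the $B_i$ are disjoint and heavy,
$$
\int g\,dm\le C\sum_iR_i^p\,m(B_i)\le C\,\Gamma(v)(M).
$$

If $R(x)>0$, choose $i$ as above and put $\rho(x)=R_i$. Then $x\in2B_i$ and $B(x,R_i)\subset4B_i$, so $|\av{v}{B(x,R_i)}-\av{v}{4B_i}|\le CR_i^p$ by (\ref{osc}). Together with (\ref{tele}) this gives
\begin{equation}\label{pt}
\rho(x)^p\le g(x),\qquad|v(x)-\av{v}{B(x,R)}|\le CR^p+g(x)\quad(R\ge\rho(x)).
\end{equation}
If $R(x)=0$ and $x$ is a Lebesgue point of $v$, then (\ref{pt}) holds with $\rho(x)=0$, by (\ref{tele}). On the remaining null set we redefine $g=\infty$.

For $x\ne y$ outside that set, take the smallest $R\ge\max\{d(x,y),\rho(x),\rho(y)\}$. Both $B(x,R)$ and $B(y,R)$ lie in $B(x,2R)$. Hence (\ref{osc}) and (\ref{pt}) give
$$
|v(x)-v(y)|\le C_*\big(d(x,y)^p+g(x)+g(y)\big)
$$
with $C_*$ independent of $v$. Apply this to $C_*v$ in place of $v$, and then replace $g$ by $\min\{g,2\sup|v|\}$.
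\end{proof}

We now bring in the weight in (\ref{law}). Put
$$
V(x)=|x|^r,\qquad\ell(x)=(1+|x|)^{1-r},\qquad B_x=B(x,\ell(x)).
$$
For fixed $L\ge1$, the mean value theorem and doubling show that
\begin{equation}\label{slow}
y\in LB_z\quad\Longrightarrow\quad|V(y)-V(z)|\le C,\quad\ell(y)\asymp\ell(z),\quad m(B_y)\asymp m(LB_z),
\end{equation}
where $\asymp$ means comparability and the constants depend on $L$.

Let $Tx$ be a point on a geodesic from $o$ to $x$ with $V(Tx)=(V(x)-1)_+$. The set of admissible pairs $(x,Tx)$ is closed and closed balls are compact, so $T$ can be chosen Borel. For $0\le a\le b$, both $(b-a)^r$ and $(b-a)a^{r-1}$ are at most $b^r-a^r$. Since $d(x,T^kx)=|x|-|T^kx|$, it follows that
\begin{equation}\label{step}
d(x,T^kx)\le k^{1/r},\qquad d(x,T^kx)\le2^{r-1}k\,\ell(T^kx)\qquad(k=0,1,\dots).
\end{equation}
Define Markov kernels by $P_kF(x)=\av{F}{LB_{T^kx}}$.

\begin{lem}\label{drift}
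For every Borel function $F\ge0$ and every $k\ge0$,
$$
\int_{\{V\ge k\}}P_kF\,d\mu\le Ce^{-k/2}\int F\,d\mu,\qquad
\int F\,d\mu\le C\int\av{F}{B_x}\,d\mu(x),
$$
where $C$ may depend on $L$ but not on $k$ or $F$.
\end{lem}

\begin{proof}
Let $V(x)\ge k$ and $y\in LB_{T^kx}$. By (\ref{slow}) and (\ref{step}), $V(x)\ge V(y)+k-C$ and $x\in C(k+1)B_y$. By Fubini's theorem the first integral is at most
$$
C\int F(y)\,e^{-V(y)-k}\,\frac{m(C(k+1)B_y)}{m(B_y)}\,dm(y).
$$
By doubling the ratio is bounded by a polynomial in $k$, which proves the first inequality. For the second, note that $y\in B_x$ whenever $x\in2^{1-r}B_y$, and use Fubini's theorem and (\ref{slow}) again.
\end{proof}

\begin{pro}\label{global}
Let $\beta\le p(q-1)$. There is a constant $C_0$ such that for every $p$-pair $(h,g)$,
$$
\int\Psi\big(h-\av{h}{B_o}\big)\,d\mu\le C_0\int g\,d\mu .
$$
\end{pro}

\begin{proof}
Put $b(x)=\av{h}{B_x}$. By (\ref{slow}) and (\ref{step}) there is a constant $L_0$ such that $B_x\cup B_{Tx}\subset L_0B_x$, and these three balls have comparable measures. Take $L=2AL_0$. Jensen's inequality and Lemma \ref{local}, applied to $L_0B_x$, give
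\begin{equation}\label{link}
\av{\Psi(h-b(x))}{B_x}+\Psi\big(b(x)-b(Tx)\big)\le CP_0g(x).
\end{equation}
Since $T^kx=o$ for $k\ge V(x)$, we have
$$
b(x)-b(o)=\sum_{0\le k<V(x)}\big(b(T^kx)-b(T^{k+1}x)\big).
$$
Apply convexity of $\Psi$ with the weights $1/((k+1)(k+2))$, and then use (\ref{link}) at the points $T^kx$. This yields
$$
\av{\Psi(h-b(o))}{B_x}\le C\sum_{k\ge0}(k+1)^{2q}\,1_{\{V(x)\ge k\}}\,P_kg(x).
$$
It remains to integrate with respect to $\mu$ and apply both parts of Lemma \ref{drift}.
\end{proof}

\section{Proofs of the results}\label{sec3}

Let $W_p$ denote the Wasserstein distance of order $p$, and $H(\nu|\mu)$ the relative entropy. The upper bounds come from the following transport inequality. Its first step plays the role of the Euclidean comparison with a negative Sobolev norm; see Peyre \cite{Pey}. The idea of treating bounded densities first and then truncating is due to Cattiaux and Guillin \cite{CG}.

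\begin{pro}\label{transport}
Let $p\ge1$, $q\ge2$, and let $M$ have a $q$-energy of order $\beta\le p(q-1)$. Put $s=2p/q'$, and let $\mu$ satisfy (\ref{law}) with $r\ge s$. Then, for every probability measure $\nu$ on $M$,
$$
W_p(\nu,\mu)\le CH(\nu|\mu)^{1/s}.
$$
\end{pro}

\begin{proof}
{\it Step 1: bounded densities.} Let $\nu=(1+w)\mu$, and assume first that $|w|\le1/C_0$. By Kantorovich duality \cite[Th.~5.10]{Vil}, $W_p^p(\nu,\mu)$ is the supremum of $\int h\,d\nu-\int\tilde h\,d\mu$ over bounded continuous functions with $h(x)-\tilde h(y)\le d(x,y)^p$. For such functions $g=\tilde h-h$ is nonnegative and $(h,g)$ is a $p$-pair. Put $b=\av{h}{B_o}$. By Proposition \ref{global} and Young's inequality,
\begin{align*}
\int h\,d\nu-\int\tilde h\,d\mu&=\int w(h-b)\,d\mu-\int g\,d\mu\\
&\le\int\Big(w(h-b)-\frac{\Psi(h-b)}{C_0}\Big)d\mu\le C\int|w|^{q'}d\mu .
\end{align*}
Since $q'\le2$, we obtain
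\begin{equation}\label{chi}
W_p(\nu,\mu)\le C\Big(\int w^2\,d\mu\Big)^{1/s}.
\end{equation}

Now let $|w|\le K$, so that $W_p(\nu,\mu)<\infty$. Put $\varepsilon=\min\{1/2,1/(C_0K)\}$ and $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$. Leaving the common mass $\varepsilon\nu$ in place, we see that
$$
W_p(\nu,\mu)\le W_p(\nu,\mu_\varepsilon)+W_p(\mu_\varepsilon,\mu)
\le(1-\varepsilon)^{1/p}W_p(\nu,\mu)+W_p(\mu_\varepsilon,\mu).
$$
The first case applies to $\mu_\varepsilon$. Hence (\ref{chi}) holds for $\nu$, with a constant depending on $K$.

{\it Step 2: general densities.} Let $\nu=\varphi\mu$ and $H=H(\nu|\mu)<\infty$. Put $E=\{\varphi>e\}$. We have $H=\int(\varphi\ln\varphi-\varphi+1)\,d\mu$. The integrand is at least $c(\varphi-1)^2$ outside $E$ and at least $c\varphi\ln\varphi$ on $E$. Thus
\begin{equation}\label{ent}
\int_{E^c}(\varphi-1)^2d\mu+\int_E\ln\varphi\,d\nu\le CH,\qquad\mu(E)\le\nu(E)\le CH.
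\end{equation}

Let $E_j=\{e^j<\varphi\le e^{j+1}\}$ for $j\ge1$. Form a measure $\nu_1$ from $\nu$ by leaving the mass outside $E$ in place and moving the mass on $E_j$ by the kernel $P_{4j}$, with $L=1$. By (\ref{step}), a point of $E_j$ moves by at most $(4j)^{1/r}+1$. Since $p\le s\le r$,
$$
W_p(\nu,\nu_1)^s\le C\sum_jj\,\nu(E_j)\le CH .
$$

Write $\nu_1=(\varphi1_{E^c}+\zeta)\mu$, so that $\int\zeta\,d\mu=\nu(E)$. By Lemma \ref{drift}, the set $E_j\cap\{V\ge4j\}$ contributes at most $Ce^{j+1}e^{-2j}$ to $\zeta$. The rest of the moved mass, which is at most $1$, is spread over $B_o$ in proportion to $m$. Hence $\zeta\le C$.

Therefore $w=\varphi1_{E^c}+\zeta-1$ is bounded by a constant independent of $\nu$, and $\int w^2d\mu\le CH$ by (\ref{ent}). Step 1 gives $W_p(\nu_1,\mu)\le CH^{1/s}$, and the triangle inequality completes the proof.
\end{proof}

For the lower bounds we use additive test functions, as in \cite{GRS}, and a change of measure.

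\begin{lem}\label{lower}
Let $M$ have a $q$-energy of order $\beta$, let $1\le p\le\beta/(q-1)$, and define $s,\gamma$ by (\ref{expo}). If $\mu$ satisfies (\ref{law}) for some $r\ge1$, then the lower bound in (\ref{two}) holds for all $n$ and $0<t\le cn^{1/p}$.
\end{lem}

\begin{proof}
Let $\phi$ be given by (E3) for a ball so small that $\sigma^2=\operatorname{Var}_\mu\phi>0$. Put $w=\phi-\int\phi\,d\mu$ and $p_0=\beta/(q-1)$. For $\varepsilon>0$, Lemma \ref{reverse} gives a $p_0$-pair $(\varepsilon\phi,g)$ with $\int g\,d\mu\le C_1\varepsilon^q$. We have $|w(x)-w(y)|\le1$ and $\min\{\varepsilon,d^{p_0}\}\le\varepsilon^{1-p/p_0}d^p$. Therefore
\begin{equation}\label{pair}
\varepsilon|w(x)-w(y)|\le\varepsilon^{1-p/p_0}d(x,y)^p+g(x)+g(y).
\end{equation}

Let $n_0=64/\sigma^4$ and $n_0\le\lambda\le n$. Choose
$$
\delta=\sqrt{\lambda/n},\qquad\varepsilon^{q-1}=\frac{\delta\sigma^2}{64C_1},\qquad\nu=(1+\delta w)\mu .
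$$
Then $\int w\,d\nu=\delta\sigma^2$ and $\int g\,d\nu\le2C_1\varepsilon^q$. For $x\in M^n$ put $S(x)=\sum_iw(x_i)$ and $G(x)=\sum_ig(x_i)$, and let
$$
D=\{S\le\tfrac14n\delta\sigma^2,\ G\le8C_1n\varepsilon^q\},\qquad
D'=\{S\ge\tfrac34n\delta\sigma^2,\ G\le8C_1n\varepsilon^q\}.
$$
The inequalities of Chebyshev and Markov give $\mu^n(D)\ge1/2$ and $\nu^n(D')\ge1/2$. By the Cauchy--Schwarz inequality, $\nu^n(D')^2\le(1+\delta^2\sigma^2)^n\mu^n(D')$. Hence $\mu^n(D')\ge e^{-\lambda}/4$.

For $x\in D'$ and $y\in D$, summing (\ref{pair}) over the coordinates gives
$$
\varepsilon^{1-p/p_0}d_p(x,y)^p\ge\tfrac12\varepsilon n\delta\sigma^2-16C_1n\varepsilon^q=\tfrac14\varepsilon n\delta\sigma^2 .
$$
Since $\varepsilon^{1/p_0}$ is a constant multiple of $\delta^{1/\beta}$, there is $c_1>0$ such that
$$
d_p(x,y)\ge2c_1n^{1/p}\delta^{1/p+1/\beta}=2\tau,\qquad\text{where }\tau=c_1n^\gamma\lambda^{1/s}.
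$$
The $1$-Lipschitz function $f=d_p(\cdot,D)$ vanishes on $D$ and is at least $2\tau$ on $D'$. On one of these two sets it differs from its mean by at least $\tau$. So $\alpha_{n,p}(\tau)\ge e^{-\lambda}/4$.

For $n\ge n_0$ and $t\le c_1n^{1/p}$, the choice $\lambda=\max\{n_0,(t/(c_1n^\gamma))^s\}$ proves the lemma. For $n<n_0$ it suffices to take $f(x)=|x_1|$ and decrease $c$.
\end{proof}

{\it Proof of Theorems \ref{thr} and \ref{rate}.}
Assume first the hypotheses of Proposition \ref{transport}. We follow Marton's argument; see \cite[Ch.~6]{Led}. Let $\nu$ be a probability measure on $M^n$, and let $\nu_i$ be the conditional law of its $i$-th coordinate given the preceding ones. Couple the coordinates one at a time. The chain rule for entropy and the concavity of $t^{p/s}$ give
$$
W_p^p(\nu,\mu^n)\le\sum_i\int W_p^p(\nu_i,\mu)\,d\nu
\le C\sum_i\int H(\nu_i|\mu)^{p/s}\,d\nu\le Cn^{1-p/s}H(\nu|\mu^n)^{p/s}.
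$$
Let $f$ be $1$-Lipschitz, and suppose that the event $\{f\ge\E f(X)+t\}$ has probability $\pi>0$. Let $\nu$ be $\mu^n$ conditioned on this event. Then $t\le W_p(\nu,\mu^n)$ and $H(\nu|\mu^n)=\ln(1/\pi)$. Treating $-f$ in the same way, we get
\begin{equation}\label{upper}
\alpha_{n,p}(t)\le2\exp\big(-c\,(t/n^{1/p-1/s})^s\big).
\end{equation}
Integrating this tail gives $\|f(X)-\E f(X)\|_{\psi_s}\le Cn^{1/p-1/s}$; see \cite[Rem.~2.2]{Zaj}.

For $q=2$ we have $s=2p/q'=p$, which proves Theorem \ref{thr}(a). Part (b) is Lemma \ref{lower} with $q=2$ and $t=cn^\gamma$.

If $\beta=p(q-1)$, then $2p/q'$ is the number $s$ of (\ref{expo}). Thus (\ref{two}) follows from (\ref{upper}) and Lemma \ref{lower}. Taking $t=cn^\gamma$ in (\ref{two}) gives the lower bound on the $\psi_s$-norm. This proves Theorem \ref{rate}. \qed

\begin{exa}
Let the coordinates be real, with law proportional to $e^{-|x|^r}m_a(dx)$. By Theorem \ref{thr} and (\ref{betaline}), for $1\le p\le r$ dimension-free concentration holds exactly when
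$$
p\ge\log_3\Big(\frac2a+\frac1{1-2a}\Big).
$$
This threshold takes every value in $[2,\infty)$ as $a$ runs over $(0,1/3]$. For $p>1$ below the threshold, let $\theta\in(0,1)$ solve $3^p=2a^{-\theta}+(1-2a)^{-\theta}$. Theorem \ref{rate} gives (\ref{two}) with
$$
\gamma=\frac{1-\theta}{2p},\qquad s=\frac{2p}{1+\theta},
$$
provided $r\ge s$. For $a=1/3$ these are the Gaussian exponents $\gamma=1/p-1/2$ and $s=2$. As $a\to0$ with $p$ fixed and $r=2p$, we have $\gamma\to1/(2p)$, the exponent of \cite[Prop.~1.3]{Zaj}.
\end{exa}

\begin{exa}
Let $\mu$ be the uniform law on the planar Sierpi\'nski carpet, whose Euclidean and geodesic metrics are bi-Lipschitz equivalent. Murugan and Shimizu \cite[Th.~1.2, 1.4, 1.5]{MS} constructed, for every $q>1$, energy measures satisfying (E1)--(E3) on continuous functions, with an order $\beta_q$. They showed that $\beta_q/q$ is the supremum of those $\eta$ for which the Besov space $B^\eta_{q,\infty}$ contains a nonconstant function.

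It follows that $\beta_q/q$ is nonincreasing, by H\"older's inequality, and that $\beta_q$ is nondecreasing, by truncation. Hence $\beta_q$ is continuous in $q$. Also $1\le\beta_q/q\le1+2/q$. The lower bound comes from Lipschitz functions. The upper bound comes from the Morrey embedding, since a H\"older function of exponent greater than $1$ on a geodesic space is constant.

So every $p\in(1,\beta_2]$ equals $\beta_q/(q-1)$ for exactly one $q\ge2$, and (\ref{two}) holds with
$$
s=\frac{2\beta_q}{q},\qquad\gamma=\frac{q-2}{2\beta_q}.
$$
For $p>\beta_2$ it holds with $s=p$ and $\gamma=0$, by Theorem \ref{thr}(a) and the next remark.
\end{exa}

\begin{rem}
The tail exponent in Theorem \ref{thr}(a) cannot be improved. Put $b=\E|X_1|>0$ and $f(x)=(\sum_{i\le k}|x_i|^p)^{1/p}$, where $k\le n$. Then $\E f(X)\ge bk^{1/p}$, while $f(X)\le bk^{1/p}/2$ with probability at least $\mu(B(o,b/2))^k$. Taking $k=\lceil(2t/b)^p\rceil$ gives $\alpha_{n,p}(t)\ge c\exp(-Ct^p)$ for $0<t\le bn^{1/p}/2$.
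\end{rem}

\end{document}
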